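\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amsthm,amssymb,float}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Assump}{Assumption}[section]
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Algor}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\ep}{\epsilon}
\newcommand{\cE}{\mathcal{E}}

\title{Rolling Rank Unit Root Test:\\ Finite-Sample Level under Every Stationary Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The linear process bootstrap reduces, but does not remove, the over-rejection of the Phillips-Perron test under negative moving average noise. This paper constructs a unit root test whose size is at most the nominal level for every sample size and every strictly stationary noise. In the model without intercept, the test is consistent against every mean-zero ergodic alternative whose atom at zero, if any, is below a chosen fraction of the level. Against Gaussian AR(1) alternatives with $\phi\geq0$, zero start and large $n(1-\phi)$, it can be tuned to come arbitrarily close to an explicit power envelope. Against Gaussian white noise, the optimal exponent of the type II error is found exactly. In both optimality results, negative moving average noise is least favorable among all stationary noises.
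\end{abstract}

\section{Introduction}
The Phillips-Perron (PP) test rejects too often under negative Moving Average (MA) noise (Phillips and Perron (1988), Schwert (1989), Nabeya and Perron (1994)). Remedies include the modified statistics of Perron and Ng (1996) and the test of Zou and Politis (2016), which uses the Linear Process Bootstrap (LPB) of McMurry and Politis (2010). The LPB test is asymptotically valid for each noise in a large non-linear family. Still, at nominal level $0.05$ and MA coefficient $-0.5$, its reported size is $0.188$. For the difficulties that remain with the modified statistics, see Wardak and Karmakar (2026).

In the model of Zou and Politis (2016), the null series starts at zero and has strictly stationary increments, and the alternative series has mean zero. We ask two questions about this model. Can a consistent test keep its level under \emph{all} strictly stationary noises at once? And is negative MA noise really the worst of them?

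The first question is generally thought to have a negative answer, since unit root and stationary processes are nearly observationally equivalent (Cochrane (1991)). Under rich null hypotheses, power cannot exceed size (Blough (1992)), and the size of a consistent test tends to one (Faust (1996)). Accordingly, the positive results we know of either restrict the noise or give up uniformity. Finite-sample tests need independent noise or a sign or symmetry condition (Campbell and Dufour (1995), Luger (2003), Hallin et al.\ (2011)). M\"uller (2008) needs only a Functional Central Limit Theorem (FCLT), but controls the level asymptotically, one noise at a time.

We show that the first answer is positive, apart from an unavoidable restriction on atoms. When a stationary series $X_t$ is differenced and then summed from zero, the result is $X_t-X_0$, not $X_t$. So under the null, time zero is a typical time, whereas under the alternative, the value zero is unusually central. Our test detects this difference. That the initial value affects the power of unit root tests is well known (M\"uller and Elliott (2003)); here it secures the level. The level is proved by a counting argument in the spirit of Kac (1947) and of the outlier test of Chikina et al.\ (2017) for reversible Markov chains.

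For the second question, we bound the power of tests that are valid only under negative MA noises, and match the bounds asymptotically with tests that are valid under all stationary noises. This gives a power envelope against Gaussian AR(1) alternatives, and the exact error exponent against Gaussian white noise.

Section \ref{sec:model} fixes the model. Section \ref{sec:test} gives the test, its level and its consistency. Section \ref{sec:lf} contains the two optimality results, and Section \ref{sec:num} evaluates the envelope numerically. All proofs are collected in the Appendix.

\section{Size Distortion under Stationary Noise}\label{sec:model}
Let $\{V_t\}_{t\in\mathbb Z}$ be strictly stationary, and let
\begin{equation}\label{eqn:model}
Y_t=\phi Y_{t-1}+V_t,\qquad t\geq1.
\end{equation}
The hypotheses are $H_0:\phi=1$ and $H_1:|\phi|<1$. The data $y_0,\dots,y_n$ arise in one of two ways.

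\smallskip\noindent
\emph{Scheme A (no intercept).} We observe $y_t=Y_t$ for $1\leq t\leq n$, and put $y_0=0$. Under $H_0$, $Y_0=0$. Under $H_1$, $Y_0$ is any random variable. This covers both the zero start and the stationary start used by Zou and Politis (2016).

\smallskip\noindent
\emph{Scheme B (unknown intercept).} We observe $y_t=\mu+Y_t$ for $0\leq t\leq n$. Under $H_0$, $Y_0$ is arbitrary.

\smallskip
A test is a measurable function $\psi(y_1-y_0,\dots,y_n-y_0)\in[0,1]$. This is no restriction in Scheme A, and is invariance to $\mu$ in Scheme B. In both schemes, $y_t-y_{t-1}=V_t$ under $H_0$. We say that $\psi$ has \emph{universal level} $\alpha$ if $E\psi\leq\alpha$ under $H_0$ for every strictly stationary noise. The next two assumptions concern only the alternative.

\begin{Assump}\label{assump:erg}
$\{V_t\}$ is ergodic, $E|V_t|<\infty$, and $EV_t=0$.
\end{Assump}

\begin{Assump}\label{assump:fclt}
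$EV_t=0$, the autocovariances $\gamma(h)$ of $\{V_t\}$ are absolutely summable, $\omega^2=\sum_{h\in\mathbb Z}\gamma(h)>0$, and $n^{-1/2}\sum_{t=1}^{\lfloor nu\rfloor}V_t\Rightarrow\omega W(u)$, where $W$ is a standard Brownian motion.
\end{Assump}

Both follow from the physical dependence assumption of Zou and Politis (2016); see Wu (2005). Under either one, when $|\phi|<1$,
\begin{equation}\label{eqn:X}
X_t=\sum_{j\geq0}\phi^jV_{t-j}\quad\text{is stationary, and}\quad Y_t=X_t+\phi^t(Y_0-X_0).
\end{equation}
Atoms at zero are an obstacle to consistency.

\begin{Lemma}\label{lemma:atom}
Consider Scheme A. Let $\{\xi_t\}$ be i.i.d.\ and bounded, with mean zero and $P(\xi_t=0)=q$. If a test has power $\beta$ against $Y_t=\xi_t$, then its size over the bounded, mean-zero, one-dependent noises with positive spectral density is at least $q\beta$.
\end{Lemma}

Hence no test of universal level $\alpha$ is consistent against this alternative when $q>\alpha$. Letting $q\uparrow1$ recovers the conclusion of Faust (1996): a test that is consistent against all non-degenerate alternatives of this kind has size tending to one. This applies to the LPB test, whose critical values stay bounded in probability by Theorem 3.1 of Zou and Politis (2016).

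\section{Rolling Rank Unit Root Test}\label{sec:test}
The test first checks whether $y_0$ is unusually close to the mean of the observations that follow it. It then moves the origin of time forward and checks that this event is rare along the series.

\begin{Algor}\emph{[Rolling rank unit root test]}\label{algor:rank}
Fix $\alpha,\eta\in(0,1)$ and an integer $1\leq m\leq n$. Let $N=n+1-m$.\\
Step 1: for $0\leq t<m$, let $M_t=N^{-1}\sum_{s=t+1}^{t+N}y_s$.\\
Step 2: let $R_t=N^{-1}\#\{t<s\leq t+N:\ |y_s-M_t|\leq(1+\eta)|y_t-M_t|\}$.\\
Step 3: let $I_t=1\{R_t\leq(1-\eta)\alpha\}$.\\
Step 4: reject $H_0$ if $I_0=1$ and $\sum_{t=0}^{m-1}I_t\leq\alpha m$.
\end{Algor}

The algorithm is scale invariant and estimates no autocovariance. Its level comes from Step 4, through the following inequality.

\begin{Lemma}\label{lemma:count}
If $\{I_t\}_{t\geq0}$ is strictly stationary with values in $\{0,1\}$, then
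$$P\Big(I_0=1,\ \sum_{t=0}^{m-1}I_t\leq\alpha m\Big)\leq\alpha.$$
\end{Lemma}

\begin{Theo}\label{theo:level}
For all $n$, $m$ and $\eta$, Algorithm \ref{algor:rank} has universal level $\alpha$.
\end{Theo}

Thus the noise may be non-invertible, non-linear, long-range dependent or non-ergodic, and it need not have any moment.

\begin{Remark}
The count in Step 4 cannot be dropped. If $y_t=(-1)^te^{Ct/N}$ with $C>1$, then $R_t$ does not depend on $t$ and tends to $\log(1+\eta)/C$ as $N\to\infty$. So $I_t=1$ for all $t$ when $C$ and $N$ are large. Repeating a long stretch of this series periodically, with a uniform random phase, gives stationary increments with $P(I_0=1)$ close to one.
\end{Remark}

\begin{Theo}\label{theo:cons}
Fix $\alpha,\eta,\tau\in(0,1)$ and let $m=\lceil\tau n\rceil$. The power of Algorithm \ref{algor:rank} tends to one in each of the following cases.
\begin{itemize}
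\item[(i)] Scheme A and Assumption \ref{assump:erg} hold, $|\phi|<1$ is fixed, and $P(X_0=0)<(1-\eta)\alpha$.
\item[(ii)] Assumption \ref{assump:fclt} holds, $\phi=\phi_n\to1$, and $n(1-\phi)\to\infty$. Moreover, $(1-\phi)^{1/2}Y_0$ is $O_p(1)$ in Scheme A, or $o_p(1)$ in Scheme B.
\end{itemize}
\end{Theo}

Since $\eta$ may be arbitrarily small, Lemma \ref{lemma:atom} shows that the threshold $\alpha$ for the atom is sharp. Theorem \ref{theo:env} below shows that, for a zero start, the condition $n(1-\phi)\to\infty$ is sharp as well.

\section{Least Favorable Noise}\label{sec:lf}
Let $\Phi$ be the standard normal distribution function. Let $p(r)=2\Phi(r)-1$ for $r\geq0$, and define $z_u$ by $p(z_u)=u$. For $0\leq\phi<1$ and $0\leq v\leq1$, let $Q_{\phi,v}$ be the alternative in Scheme B with i.i.d.\ $N(0,1)$ noise and an independent start $Y_0\sim N(0,v/(1-\phi^2))$. So $v=1$ is the stationary start, and $v=0$ coincides with Scheme A started at zero. Let
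\begin{equation}\label{eqn:env}
K=\frac{n(1-\phi)}{1+\phi},\qquad \bar\beta=p\bigg(z_\alpha\sqrt{\frac{1+K}{1+vK}}\bigg).
\end{equation}

\begin{Theo}\label{theo:env}
(i) Let $\{\xi_t\}$ be the stationary Gaussian AR(1) process with the coefficient and innovation variance of $Q_{\phi,v}$. Suppose a test has level $\alpha$ under each noise $V_t=\xi_t-\theta\xi_{t-1}$, $0<\theta<1$. Then its power against $Q_{\phi,v}$ is at most $\bar\beta$.

(ii) For each $\delta\in(0,1)$ there are $\eta,\tau\in(0,1)$ and $K_0$, depending only on $\delta$, with the following property. For all $\alpha\in(0,1/2]$, $v\in[0,1]$, $\phi\in[0,1)$ and $n$ such that $K\geq K_0$, Algorithm \ref{algor:rank} with $m=\lceil\tau n\rceil$ has power at least $\bar\beta-\delta$ against $Q_{\phi,v}$.
\end{Theo}

\begin{Remark}
At $v=1$ the envelope equals $\alpha$, which is the conclusion of Blough (1992). For $v<1$ it exceeds $\alpha$. At $v=0$, a level $\alpha_n\leq1/2$ is compatible with power tending to one if and only if $\alpha_n^2n(1-\phi)\to\infty$.
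\end{Remark}

When the envelope tends to one, a finer criterion is the decay of the type II error. We determine it for Gaussian white noise $Q_{0,0}$, the usual example of near observational equivalence. Let
\begin{equation}\label{eqn:E}
D(\alpha\|u)=\alpha\log\frac\alpha u+(1-\alpha)\log\frac{1-\alpha}{1-u},\qquad
\cE(\alpha)=\min_{0<u\leq\alpha}\Big\{\frac{z_u^2}2+D(\alpha\|u)\Big\}.
\end{equation}
The function in braces is strictly convex, diverges at $0$, and has a positive derivative at $\alpha$. So it has a unique minimizer $u_*\in(0,\alpha)$, and $0<\cE(\alpha)<z_\alpha^2/2$. Let
$$\lambda=\log\frac{\alpha(1-u_*)}{u_*(1-\alpha)}>0,\qquad \Lambda(r)=\log\{1+(e^\lambda-1)p(r)\}.$$

\begin{Algor}\emph{[Block concentration test]}\label{algor:block}
For $n\geq4$, let $b=\lfloor\sqrt n\rfloor$ and $J=b-1$.\\
Step 1: draw $U$ uniformly from $\{0,\dots,b-1\}$, independently of the data.\\
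Step 2: let $B_j=\{U+(j-1)b+1,\dots,U+jb\}$ for $1\leq j\leq J$; let $M$ be the mean of $y_t$ over these blocks.\\
Step 3: for a block $B$, let $C(B)=\sup_{x\in\mathbb R,\,r\geq0}\big[\lambda b^{-1}\#\{t\in B:|y_t-x|\leq r\}-\Lambda(r)\big]$.\\
Step 4: reject $H_0$ if $(M-y_0)^2/2+J^{-1}\sum_{j=1}^JC(B_j)\leq\cE(\alpha)-\lambda/J$.
\end{Algor}

\begin{Theo}\label{theo:exp}
Fix $\alpha\in(0,1)$, and let $n\to\infty$.

(i) Suppose the tests $\psi_n$ have level $\alpha$ under each noise $V_t=e_t-\theta e_{t-1}$, where $0<\theta<1$ and the $e_t$ are i.i.d.\ and symmetric, with all moments finite. Then their type II error against $Q_{0,0}$ is at least $\exp\{-n\cE(\alpha)-o(n)\}$.

(ii) Algorithm \ref{algor:block} has universal level $\alpha$ for every $n\geq4$, and its type II error against $Q_{0,0}$ is at most $\exp\{-n\cE(\alpha)+O(\sqrt n\log n)\}$.
\end{Theo}

Hence protection against all stationary noises costs the same exponent as protection against negative MA(1) noises alone. The Gaussian bound \eqref{eqn:env} would allow the larger exponent $z_\alpha^2/2$. The noise that forces the smaller value $\cE(\alpha)$ has non-Gaussian innovations, with extra mass near zero.

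\section{Numerical Illustration}\label{sec:num}
Table \ref{table:env} evaluates \eqref{eqn:env} at the i.i.d.\ Gaussian design of Zou and Politis (2016), where $n=100$ and $\alpha=0.05$. Their simulation section does not specify the initial value, and we take it to be zero. The second row is quoted from their Table 3. The third row is $p(z_\beta/\sqrt{1+K})$, which by Theorem \ref{theo:env}(i) is a lower bound on the worst-case size of any test with the quoted power $\beta$. No new simulation is involved.

\begin{table}[H]
\centering
\caption{Envelope and Implied Sizes}\label{table:env}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$\phi$ & 0.98 & 0.96 & 0.94 & 0.92 & 0.90\\ \hline\hline
Envelope $\bar\beta$ & 0.071 & 0.087 & 0.101 & 0.113 & 0.125\\ \hline
Reported power of LPB-PP & 0.152 & 0.280 & 0.463 & 0.632 & 0.763\\ \hline
Lower bound on size & 0.11 & 0.16 & 0.24 & 0.31 & 0.36\\ \hline
\end{tabular}
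\end{table}

So no refinement of the bootstrap can keep these powers and also remove the size distortion. A universal level requires long series: at $\alpha=0.05$, power one half needs $K>114$.

\section{Conclusion}
In the model without intercept, over-rejection can be removed for every strictly stationary noise and every sample size. Consistency survives against all mean-zero ergodic alternatives without a large atom at zero. For the Gaussian alternatives of Section \ref{sec:lf}, the asymptotic price is set by negative MA noise alone.

The price is high in short series, where the tests given here do not replace the LPB test. We have not determined the exact envelope for bounded $K$, or the error exponent for $\phi\neq0$.

\section{Appendix}
Throughout, $a=(1-\eta)\alpha$. When $0\leq\phi<1$, let $L=1/(1-\phi)$. We use the inequality of Gebelein (1941): if $(Z,Z')$ is standard bivariate normal with correlation $\rho$ and $h(Z)$ is square integrable, then $|Cov(h(Z),h(Z'))|\leq|\rho|\,Var(h(Z))$.

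\begin{proof}[Proof of Lemma \ref{lemma:atom}]
Let $\{\zeta_t\}$ be i.i.d.\ and independent of $\{\xi_t\}$, equal to $\pm1$ with probability $\kappa/2$ each and to $0$ otherwise. The noise $V_t=\xi_t-\xi_{t-1}+\zeta_t$ is in the stated class. The event $\{\xi_0=\zeta_1=\dots=\zeta_n=0\}$ is independent of $(\xi_1,\dots,\xi_n)$, and on it the null series is $Y_t=\xi_t$. So the rejection probability is at least $q(1-\kappa)^n\beta$. Let $\kappa\downarrow0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:count}]
Let $A_t=\{I_t=1,\ \sum_{s=t}^{t+m-1}I_s\leq\alpha m\}$. Suppose some of $A_0,\dots,A_{m-1}$ occur, and let $A_t$ be the first. Each $A_s$ among them that occurs has $t\leq s\leq t+m-1$ and $I_s=1$. Hence at most $\alpha m$ of them occur. Taking expectations gives $mP(A_0)\leq\alpha m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:level}]
The indicator $I_t$ depends only on the differences $y_s-y_t$, $t<s\leq t+N$. Under $H_0$ it is therefore a fixed measurable function of $(V_{t+1},\dots,V_{t+N})$. This function defines a strictly stationary sequence for all $t\geq0$, and Lemma \ref{lemma:count} applies.
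\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:cons}]
In Scheme B take $\mu=0$. We will find a scale $\sigma=\sigma_n$ and a distribution function $F$ on $[0,\infty)$, with $F(0)<a$, such that
\begin{gather}
|y_0|+n^{-1}\max_{k\leq n}\Big|\sum_{s=1}^ky_s\Big|=o_p(\sigma),\label{eqn:lln1}\\
\max_{k\leq n}\big|\#\{1\leq s\leq k:|y_s|\leq r\sigma\}-kF(r)\big|=o_p(n)\label{eqn:lln2}
\end{gather}
at each continuity point $r>0$ of $F$.

These two statements suffice. Let $r_*=\inf\{r:F(r)>a\}$, which is positive and finite. Choose positive continuity points with $F(r_0)<a$ and $r_2/(1+\eta)<r_1<r_*<r_2$. Then $F(r_1)\leq a<\alpha$ and $F(r_2)>a$. Apply Lemma \ref{lemma:det} below with $w=0$, $x=r_2\sigma$ and $d=\max_t|M_t|$. Since $m$ and $N$ are of order $n$, \eqref{eqn:lln1} gives $d=o_p(\sigma)$. With probability tending to one, the radii in (a) and (c) of that lemma are then at most $r_0\sigma$ and $r_1\sigma$, and (a)--(c) follow from \eqref{eqn:lln2}.

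In case (i), let $\sigma=1$ and let $F$ be the distribution function of $|X_0|$. The process $\{X_t\}$ is ergodic with mean zero, so the ergodic theorem gives the required bounds on its partial sums and counts. By \eqref{eqn:X}, $\sum_t|Y_t-X_t|<\infty$ almost surely. Since $y_0=0$, \eqref{eqn:lln1} and \eqref{eqn:lln2} follow.

In case (ii), $L\to\infty$ and $L/n\to0$. Let $\sigma^2=\omega^2L/2$ and $F=p$. Then $y_0=o_p(\sigma)$. By Lemma \ref{lemma:ar} below and the FCLT, the second term of \eqref{eqn:lln1} is $O_p(Ln^{-1/2})=o_p(\sigma)$.

For \eqref{eqn:lln2}, fix $s\geq0$. As a function of $u$, the weight of $V_{\lceil uL\rceil}$ in $X_{\lfloor sL\rfloor}$ converges in $L^2(\mathbb R)$ to $e^{u-s}1\{u\leq s\}$. Approximate this limit by step functions of bounded support. For step functions, the FCLT and stationarity give jointly normal limits. The approximation error is controlled by $Var(\sum_jc_jV_j)\leq\sum_h|\gamma(h)|\sum_jc_j^2$. Hence $(X_0,X_{\lfloor sL\rfloor})/\sigma$ converges in law to a standard bivariate normal vector with correlation $e^{-s}$.

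Let $h_t=1\{|X_t|\leq r\sigma\}-p(r)$, and let $\ell=\lceil TL\rceil$ for a fixed $T>0$. By bounded convergence and Gebelein's inequality,
$$\limsup_nE\Big(\ell^{-1}\sum_{t=1}^{\ell}h_t\Big)^2\leq\limsup_n\frac2\ell\sum_{k=0}^{\ell-1}|Eh_0h_k|\leq\frac2T\int_0^Te^{-s}ds\leq\frac2T.$$
Cutting $\{1,\dots,n\}$ into blocks of length $\ell$ and using stationarity, we get
$$n^{-1}E\max_{k\leq n}\Big|\sum_{t=1}^kh_t\Big|\leq(2/T)^{1/2}+\ell/n+o(1).$$
Since $T$ is arbitrary, \eqref{eqn:lln2} holds with $X_s$ in place of $y_s$. Finally, $Y_0-X_0=O_p(\sigma)$. By Lemma \ref{lemma:ar}, for each $\kappa>0$ only $O_p(L)=o_p(n)$ indices have $|Y_t-X_t|>\kappa\sigma$. As $p$ is continuous, \eqref{eqn:lln2} follows.
\end{proof}

\begin{Lemma}\label{lemma:det}
Let $w\in\mathbb R$, $x>0$, and $d\geq\max_{0\leq t<m}|M_t-w|$. Let
$$G_t(r)=\frac{\#\{t<s\leq t+N:|y_s-w|\leq r\}}N,\qquad \tilde G(r)=\frac{\#\{0\leq s<m:|y_s-w|\leq r\}}m.$$
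Algorithm \ref{algor:rank} rejects if
$$(a)\ G_0\big((1+\eta)|y_0-w|+3d\big)\leq a,\quad (b)\ \min_{0\leq t<m}G_t(x)>a,\quad (c)\ \tilde G\Big(\frac x{1+\eta}+2d\Big)\leq\alpha.$$
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lemma:det}]
Each $s$ counted in $R_0$ has $|y_s-w|\leq(1+\eta)(|y_0-w|+d)+d$. So (a) gives $I_0=1$. If $|y_t-w|>x/(1+\eta)+2d$, then $(1+\eta)|y_t-M_t|>x+d$. In that case $R_t\geq G_t(x)>a$ by (b), and $I_t=0$. So (c) gives $\sum_{t<m}I_t\leq\alpha m$.
\end{proof}

\begin{Lemma}\label{lemma:ar}
Suppose $0\leq\phi<1$. For $j\geq0$, $k\geq1$ and $u>0$,
\begin{gather*}
\Big|\sum_{s=j+1}^{j+k}Y_s\Big|\leq L\Big(|Y_j|+\max_{1\leq i\leq k}|V_{j+1}+\dots+V_{j+i}|\Big),\\
\#\{t\geq0:|Y_t-X_t|>u\}\leq1+L\log^+(|Y_0-X_0|/u).
\end{gather*}
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lemma:ar}]
The sum equals $Y_j\sum_{s=1}^k\phi^s+\sum_{i=0}^{k-1}\phi^i(V_{j+1}+\dots+V_{j+k-i})$, which gives the first bound. The second follows from \eqref{eqn:X} and $\phi^t\leq e^{-t/L}$.
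\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:env}]
(i) As $\theta\uparrow1$, the covariance matrix of $(\xi_t-\theta\xi_{t-1})_{t=1}^n$ converges to the non-singular covariance matrix of $(\xi_t-\xi_{t-1})_{t=1}^n$. So the Gaussian laws converge in total variation. The limit is the law of the increments under $Q_{\phi,1}$. Hence the test rejects with probability at most $\alpha$ under $Q_{\phi,1}$.

The test is a function of $Z_t=(y_t-y_0)-\phi(y_{t-1}-y_0)$, $1\leq t\leq n$. Under $Q_{\phi,v}$ we have $Z_t=V_t-(1-\phi)Y_0$. So $S=n^{-1/2}\sum_tZ_t$ is $N(0,1+vK)$, and it is independent of the centered $Z_t$, whose law is free of $v$. The likelihood ratio of $Q_{\phi,v}$ to $Q_{\phi,1}$ is therefore a non-increasing function of $|S|$. By the Neyman-Pearson lemma, the region $|S|\leq z_\alpha\sqrt{1+K}$ is most powerful. Its power is $\bar\beta$.

(ii) Let $\eta=\delta/10$. Choose $\tau\in(0,\eta/4]$ with $320\sqrt\tau/(\eta\delta)\leq\delta/4$. It suffices to show that $\limsup(\bar\beta-\text{power})<\delta$ along each sequence of $(n,\phi,v,\alpha)$ with $K\to\infty$ and $\bar\beta>\delta$.

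By invariance, take $\mu=0$ and rescale so that $Var(V_t)=1-\phi^2$. Then $X_t\sim N(0,1)$ and $Var(Y_t)\leq1$. Let $\ep=z_\alpha<0.68$. The ratio $\alpha/\ep$ lies between two positive constants. Since $p(r)\leq r$, we have $\ep\sqrt{1+K}>\delta$. Hence, eventually,
\begin{equation}\label{eqn:orders}
\ep\sqrt K\geq\delta/2,\qquad L/n\leq1/K,\qquad m\leq2\tau n,\qquad N\geq(1-\tau)n.
\end{equation}
We apply Lemma \ref{lemma:det} with $w=M_0$, $x=\ep$ and $d=\eta\ep/10$.

First,
$$M_0=\frac{Y_0}N\sum_{s=1}^N\phi^s+\frac LN\sum_{j=1}^N(1-\phi^{N+1-j})V_j.$$
The coefficient of $Y_0$ lies in $[0,\min(1,L/N)]$, and the second term has variance at most $1/((1-\tau)K)$. So $M_0=O_p(K^{-1/2})$, which is both $o_p(1)$ and $O_p(\ep)$. Also, $Y_0-M_0$ is centered normal with variance at most $(1+vK)/((1-\tau)K)$. By concavity, $p(cr)\geq cp(r)$ for $0\leq c\leq1$. Therefore
\begin{equation}\label{eqn:central}
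P\big(|y_0-M_0|\leq(1-4\eta)\ep\big)\geq(1-4\eta)\sqrt{\frac{(1-\tau)K}{1+K}}\;\bar\beta\geq\bar\beta-4\eta-\tau-o(1).
\end{equation}

Second, $N(M_t-M_0)=\sum_{s=N+1}^{N+t}Y_s-\sum_{s=1}^tY_s$. By Lemma \ref{lemma:ar}, Doob's inequality, \eqref{eqn:orders} and $1-\phi^2\leq2/L$,
$$E\max_{t<m}|M_t-M_0|\leq\frac{2L}N\Big(1+2\sqrt{m(1-\phi^2)}\Big)\leq\frac4K+16\sqrt{\frac\tau K}.$$
Since $d\geq\eta\delta/(20\sqrt K)$, Markov's inequality gives
\begin{equation}\label{eqn:drift}
P\Big(\max_{t<m}|M_t-M_0|>d\Big)\leq\delta/4+o(1).
\end{equation}

Third, for $r\leq\ep$, the standard normal mass of $[M_0-r,M_0+r]$ is $p(r)+O(\ep|M_0|)=p(r)+o_p(\alpha)$. Since $M_0=O_p(\ep)$, Lemma \ref{lemma:occ} below applies to these random intervals. Use it on the index sets $\{1,\dots,N\}$, $\{0,\dots,m-1\}$ and $\{m,\dots,N\}$. The last set lies in every window $(t,t+N]$ with $0\leq t<m$, and has at least $(1-2\tau)N$ elements. So, uniformly in $r\leq\ep$,
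\begin{equation}\label{eqn:G}
G_0(r)=p(r)+o_p(\alpha),\quad \tilde G(r)=p(r)+o_p(\alpha),\quad \min_{t<m}G_t(\ep)\geq(1-\eta/2)\alpha-o_p(\alpha).
\end{equation}
Moreover, for $0\leq u\leq1$,
\begin{equation}\label{eqn:slope}
\alpha-p((1-u)\ep)\geq u\ep\,p'(0)e^{-\ep^2/2}\geq3u\alpha/4.
\end{equation}
On the event in \eqref{eqn:central}, the radius in (a) is at most $(1-2\eta)\ep$. The radius in (c) is at most $(1-\eta/4)\ep$. By \eqref{eqn:G} and \eqref{eqn:slope}, conditions (a)--(c) thus hold on that event, outside a set of probability $o(1)$. Together with \eqref{eqn:drift}, the power is at least $\bar\beta-4\eta-\tau-\delta/4-o(1)$. Finally, $4\eta+\tau+\delta/4<\delta$.
\end{proof}

\begin{Lemma}\label{lemma:occ}
Consider a sequence as in the preceding proof, so that $X_t\sim N(0,1)$, $K\to\infty$ and $\ep\sqrt K\geq\delta/2$. Let $A$ be a non-random set of indices in $\{0,\dots,n\}$ with $\liminf|A|/n>0$. For each fixed $C>0$, uniformly over intervals $I\subset[-C\ep,C\ep]$,
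$$|A|^{-1}\#\{t\in A:Y_t\in I\}=P(X_0\in I)+o_p(\ep).$$
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lemma:occ}]
Fix $\kappa\in(0,1)$, and split $[-(C+1)\ep,(C+1)\ep]$ into a fixed number of cells of length at most $\kappa\ep$. For each cell $I'$, Gebelein's inequality gives
$$Var\big(|A|^{-1}\#\{t\in A:X_t\in I'\}\big)\leq\frac{1+\phi}{1-\phi}\cdot\frac{P(X_0\in I')}{|A|}=O(\ep/K)=o(\ep^2).$$
Any subinterval lies between two unions of cells that differ by at most two cells. So for $\{X_t\}$, the error is $O(\kappa\ep)+o_p(\ep)$ uniformly over subintervals. By Lemma \ref{lemma:ar}, $|Y_t-X_t|\leq\kappa\ep$ for all but $O_p(nK^{-1}\log K)=o_p(n\ep)$ indices. Enlarging and shrinking $I$ by $\kappa\ep$ gives an error of the same form for $\{Y_t\}$. Let $\kappa\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:exp}]
Write $\cE=\cE(\alpha)$, $z=z_{u_*}$ and $Q=Q_{0,0}$, and take $y_0=0$.

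(i) We construct a null law and then change measure, as in Stein's lemma. Fix $\alpha'\in(\alpha,1)$. Let the $e_t$ be i.i.d.\ with the symmetric density
$$g(x)=\Phi'(x)\Big(\frac{\alpha'}{u_*}1\{|x|\leq z\}+\frac{1-\alpha'}{1-u_*}1\{|x|>z\}\Big).$$
The vector $(e_0,V_1,\dots,V_n)$ is the image of $(e_0,\dots,e_n)$ under a linear map that has determinant one and is continuous in $\theta$. Its density is therefore $L^1$-continuous in $\theta$. So $\psi_n$ also has level $\alpha$ at $\theta=1$, where $y_t=e_t-e_0$.

Let $P_x$ be the law of $(e_1-x,\dots,e_n-x)$. Then $\int g(x)E_{P_x}\psi_n\,dx\leq\alpha$ and $\int_{-z}^zg=\alpha'$. Hence some $x=x_n\in[-z,z]$ satisfies $E_{P_x}\psi_n\leq\alpha/\alpha'$. Under $P_x$,
$$\log\frac{dP_x}{dQ}=\sum_{t=1}^n\Big(\log\frac{g(e_t)}{\Phi'(e_t)}-xe_t+\frac{x^2}2\Big).$$
This sum has mean $n(D(\alpha'\|u_*)+x^2/2)$ and variance $O(n)$, uniformly in $|x|\leq z$. With probability tending to one, it is at most $k_n=n(D(\alpha'\|u_*)+z^2/2)+n^{2/3}$. Thus
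$$E_Q(1-\psi_n)\geq e^{-k_n}\big(1-\alpha/\alpha'-o(1)\big).$$
Take logarithms, divide by $n$, and let $n\to\infty$ and then $\alpha'\downarrow\alpha$.

(ii) We begin with an inequality for $\Lambda$. From $1+(e^\lambda-1)u_*=(1-u_*)/(1-\alpha)$ we obtain
$$\Lambda(z)=\lambda\alpha-D(\alpha\|u_*),\qquad \Lambda'(z)=p'(z)\frac{\alpha-u_*}{u_*(1-u_*)}=z,$$
where the last equality is the first order condition in \eqref{eqn:E}. The function $\Lambda(r)-r^2/2$ is concave on $[0,\infty)$, so it is maximal at $z$. That is,
\begin{equation}\label{eqn:dual}
\Lambda(r)\leq c+r^2/2\quad\text{for all }r\geq0,\qquad\text{where } c=\lambda\alpha-\cE.
\end{equation}
Taking $r=0$ shows $c\geq0$. Note also that $0\leq C(B)\leq\lambda$, and that $C(B)$ depends only on differences within $B$. The supremum defining it is attained at an interval whose endpoints are observations.

Now we prove the level. Let $\cE'=\cE-\lambda/J$. Under $H_0$, continue the series to all $t\geq0$, and let $\mathcal B_i=\{(i-1)b+1,\dots,ib\}$ for $i\geq1$. Let $C_i=C(\mathcal B_i)$ and $\bar C_i=J^{-1}\sum_{j=i+1}^{i+J}C_j$. Let $\bar y_i$ be the mean of the series over $\mathcal B_{i+1},\dots,\mathcal B_{i+J}$, and let
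$$f_i=b^{-1}\#\{t\in\mathcal B_i:\ (y_t-\bar y_i)^2/2+\bar C_i\leq\cE'\}.$$
The index $t=ib-u$ is counted exactly when Algorithm \ref{algor:block}, run on $y_t,\dots,y_{t+n}$ with $U=u$, rejects. By stationarity, $Ef_i$ is the rejection probability of the test.

Call $i$ \emph{active} if $\bar C_i\leq\cE'$. Let $C_i'=C_i1\{i\text{ is active}\}$ and $\bar C_i'=J^{-1}\sum_{j=i+1}^{i+J}C_j'$. We claim that for every $i$,
\begin{equation}\label{eqn:key}
\lambda f_i\leq c+\cE+C_i'-\bar C_i'.
\end{equation}
If $i$ is active, let $r^2/2=\cE'-\bar C_i$. The definition of $C_i$ and \eqref{eqn:dual} give
$$\lambda f_i\leq C_i+\Lambda(r)\leq C_i+c+\cE'-\bar C_i.$$
This implies \eqref{eqn:key}, because $C_i'=C_i$ and $\bar C_i'\leq\bar C_i$. If $i$ is not active, then $f_i=C_i'=0$, and it is enough to show $\bar C_i'\leq\cE$. This is clear when none of $i+1,\dots,i+J$ is active. Otherwise let $k$ be the first active one. Then
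$$J\bar C_i'\leq C_k+J\bar C_k\leq\lambda+J\cE'=J\cE.$$
So \eqref{eqn:key} holds. The sequence $\{C_i'\}$ is bounded and stationary, so $EC_i'=E\bar C_i'$. Taking expectations in \eqref{eqn:key} gives $\lambda Ef_i\leq c+\cE=\lambda\alpha$.

It remains to bound the type II error. Work under $Q$, conditionally on $U$. Fix $s,t\in B_j$, possibly equal, and let $r=|y_s-y_t|/2$. Given $y_s$ and $y_t$, the other observations of the block fall between them independently, each with probability at most $p(r)$. So the number $\nu$ of observations of the block in this closed interval satisfies $Ee^{\lambda\nu-b\Lambda(r)}\leq e^{2\lambda}$. Summing over $(s,t)$ gives
$$Ee^{bC(B_j)}\leq b^2e^{2\lambda}.$$
By normality, block means are independent of differences within blocks. Hence $M,C(B_1),\dots,C(B_J)$ are independent. Also $M\sim N(0,1/(Jb))$, so $Q(JbM^2/2>x)\leq e^{-x}$ for all real $x$. Therefore
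$$Q\Big(\frac{JbM^2}2>Jb\cE'-b\sum_{j=1}^JC(B_j)\Big)\leq e^{-Jb\cE+b\lambda}\big(b^2e^{2\lambda}\big)^J.$$
Since $Jb=n-O(\sqrt n)$, the right side is $\exp\{-n\cE+O(\sqrt n\log n)\}$.
\end{proof}

\end{document}
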